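# Latin hypercube sampling with dependence in high dimension: a variance bound and the range of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latin hypercube sampling with dependence (LHSD) stratifies the marginals of a dependent sample by passing to ranks. We bound its variance for every sample size $n\ge2$, every dimension $d$ and every payoff that is square-integrable under the law of an LHSD point. For a nonsingular Gaussian copula whose correlation matrix has condition number $\kappa$, the variance is at most $K\kappa(\log n)\tau^2/n$. Here $K$ is an absolute constant and $\tau^2$ is the variance, under the same law, of the payoff's residual from additivity. The linear dependence on $\kappa$ cannot be improved. For a class of latent variable copulas with log-Lipschitz conditional densities, a corresponding bound holds without the logarithm. We also show that, with independent uniform offsets, LHSD is consistent uniformly over measurable payoffs bounded by one and Gaussian copulas of condition number at most $\kappa>1$ if and only if $d=o(n\log n)$. The main tool is a variance inequality for rank statistics with arbitrary scores.

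**Keywords:** Monte Carlo simulation, Latin hypercube sampling, copula, rank statistic, high dimension

**JEL classification:** C15, C63, G12

## 1. Introduction

Suppose that $\mathbb Eg(U^1,\dots,U^d)$ is to be estimated from $n$ evaluations of $g$, where $d$ is large and little is known about $g$. If the inputs are independent, Latin hypercube sampling (LHS) [McKay *et al.* (1979)] comes with two guarantees. It removes the additive part of $g$ from the limit variance [Stein (1987)], and its variance never exceeds $\mathrm{Var}(g(U))/(n-1)$ [Owen (1997)]. The second guarantee holds for all $n$, all $d$ and all square-integrable $g$, so the method can be used without first analysing the problem.

For dependent inputs, one may draw an independent sample from the copula and replace each coordinate by its rescaled rank. This idea goes back to [Iman and Conover (1982)] and [Stein (1987)]. It was analysed under the name LHSD by [Packham and Schmidt (2010)], who prove consistency for bounded, almost everywhere continuous payoffs and a bivariate Central Limit Theorem for payoffs of bounded variation. On numerical evidence, including an example with $d=2500$ and $n=4096$, they recommend the method for high-dimensional problems.

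The Central Limit Theorem was extended to every fixed dimension by [Aistleitner *et al.* (2012)]. [Mainik (2015)] treats distributions of sums, and [Bücher and Pakzad (2024)] study the empirical copula, which corresponds to indicators of boxes, in growing dimension. [Mondal and Mandal (2020)] apply conditional quantile transforms to an ordinary Latin hypercube sample; this keeps the guarantees of LHS but in general gives up the stratified marginals. We know of no counterpart of Owen's inequality for LHSD. The obstacle is that moving one observation shifts the ranks of a positive fraction of the others, and an irregular payoff may react to every one of these shifts.

We prove such a counterpart. For a nonsingular Gaussian copula with condition number $\kappa$, the LHSD estimator satisfies

$$\mathrm{Var}\,\hat I_n(g)\le K\kappa\,\frac{\log n}{n}\,\tau_n^2(g)$$

with an absolute constant $K$. The quantity $\tau_n^2(g)$ is the residual from additivity under the law of one LHSD point. No regularity of $g$ is needed, and $d$ does not appear. For the regular latent variable copulas of Definition 1, which include Gaussian factor models with logistic noise, the logarithm is absent.

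For well-conditioned Gaussian copulas, a large dimension can therefore defeat LHSD on bounded payoffs only through the bias. We determine when this happens. With independent uniform offsets, the worst mean square error over these copulas and over $|g|\le1$ tends to zero exactly when $d=o(n\log n)$.

The variance bounds rest on an inequality of the form

$$\mathrm{Var}\sum_i f_i(R_i)\le M\sum_i\mathrm{Var}\,f_i(R_i)$$

for the ranks $R_i$ of independent observations with different, sufficiently regular densities. The variance inequality of [Hájek (1968)] needs no such regularity, but it requires $f_i=c_ia$ with $a$ monotone. Here the $f_i$ are arbitrary, and this allows the inequality to be iterated over coordinates without loss. The proof starts from the martingale of survival analysis [Cox (1975)], [Andersen *et al.* (1993)]. To make the coordinates conditionally independent, we split off white noise from a Gaussian vector, a device used for functional inequalities by [Bauerschmidt and Bodineau (2019)].

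The bounds do not say that LHSD always beats Monte Carlo simulation; Example 5 shows that it can lose a factor of order $\kappa$. We have not optimised the constants, and we do not know whether the logarithm is needed.

Section 2 fixes the setting. Section 3 derives the variance bounds from the rank inequality, which is proved in Section 4. Bias and consistency are the subject of Section 5, and Section 6 discusses some financial models.

## 2. Preliminaries

Throughout, $n\ge2$, and $K$ denotes an absolute constant whose value may change between occurrences. We write $\Phi$ and $\varphi$ for the standard Normal distribution function and density.

### 2.1. *Latin hypercube sampling with dependence*

Let $U_i=(U_i^1,\dots,U_i^d)$, $i=1,\dots,n$, be independent copies of a vector $U$ whose law is the copula $C$. Let $r_i^j$ be the rank of $U_i^j$ among $U_1^j,\dots,U_n^j$. The LHSD sample and estimator are

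$$V_i^j=\frac{r_i^j-1+\eta_i^j}{n},\qquad \hat I_n(g)=\frac1n\sum_{i=1}^n g(V_i). \tag{1}$$

The *offsets* $\eta_i^j\in[0,1]$ are i.i.d. and independent of the $U_i$. This covers uniform offsets and constant offsets. For $g$ with $\mathbb Eg(V_1)^2<\infty$, set

$$\tau_n^2(g)=\inf_{a_1,\dots,a_d}\mathrm{Var}\Big(g(V_1)-\sum_{j=1}^d a_j(r_1^j)\Big)\le\mathrm{Var}\,g(V_1), \tag{2}$$

where the $a_j$ range over all real functions on $\{1,\dots,n\}$.

### 2.2. *Latent variables*

A positive probability density on $\mathbb R$ is called *$(L,P)$-regular* if its logarithm is $L$-Lipschitz and it satisfies the Poincaré inequality $\mathrm{Var}\,h\le P\,\mathbb E(h')^2$ for Lipschitz $h$. By the Cramér–Rao inequality, $L^2P\ge1$. A log-concave density satisfies the Poincaré inequality with $P$ equal to twelve times its variance [Bobkov (1999)].

**Definition 1.** *A* latent representation *of $C$ with constant $\Gamma$ is a pair $(X,Y)$ such that $X=(X^1,\dots,X^d)$ has continuous marginals and copula $C$, the $X^j$ are conditionally independent given $Y$, and*

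$$\mathrm{Var}\,h(X)\le\Gamma\,\mathbb E\,\mathrm{Var}(h(X)\mid Y)\quad\text{for all square-integrable }h. \tag{3}$$

*It is $(L,P)$-*regular *if all conditional densities of the $X^j$ given $Y$ are $(L,P)$-regular.*

Condition (3) says that the maximal correlation of $X$ and $Y$ is at most $(1-1/\Gamma)^{1/2}$. For independent pairs $(X_i,Y_i)$, the maximal correlation of $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ is the largest of the individual ones [Witsenhausen (1975)]. Hence (3) passes, with the same $\Gamma$, to functions of $n$ independent copies.

**Remark 2.** Let $C$ be Gaussian with nonsingular correlation matrix $\Sigma$ and condition number $\kappa=\lambda_{\max}/\lambda_{\min}$. Write $X=Y+\lambda_{\min}^{1/2}Z$ with independent $Y\sim\mathrm N(0,\Sigma-\lambda_{\min}I)$ and $Z\sim\mathrm N(0,I)$. In an eigenbasis of $\Sigma$, the pair $(X,Y)$ splits into independent bivariate Normal pairs with squared correlations at most $1-1/\kappa$. The maximal correlation of a bivariate Normal pair is its absolute correlation [Lancaster (1957)]. So this is a latent representation with $\Gamma=\kappa$.

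## 3. Variance of the LHSD estimator

**Theorem 3 (Variance bound for LHSD).** *Let $n\ge2$ and $d\ge1$, and let $g$ be Borel-measurable with $\mathbb Eg(V_1)^2<\infty$.*

*(i) If $C$ has an $(L,P)$-regular latent representation with constant $\Gamma$, then*

$$\mathrm{Var}\,\hat I_n(g)\le K\,\Gamma L^2P\,\frac{\tau_n^2(g)}n.$$

*(ii) If $C$ is a nonsingular Gaussian copula with condition number $\kappa$, then*

$$\mathrm{Var}\,\hat I_n(g)\le K\kappa\log n\,\frac{\tau_n^2(g)}n.$$

The proof uses the following univariate result.

**Theorem 4 (Rank inequality).** *Let $X_1,\dots,X_n$ be independent real random variables with ranks $R_1,\dots,R_n$. The inequality*

$$\mathrm{Var}\sum_{i=1}^n f_i(R_i)\le M\sum_{i=1}^n\mathrm{Var}\,f_i(R_i) \tag{4}$$

*holds for all functions $f_i:\{1,\dots,n\}\to\mathbb R$*

*(i) with $M=KL^2P$, if each $X_i$ has an $(L,P)$-regular density;*

*(ii) with $M=K\log n$, if the $X_i$ are Normal with arbitrary means and a common positive variance.*

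**Proof of Theorem 3.** Realise the sample through independent copies $(X_i,Y_i)$ of the latent representation, using Remark 2 in case (ii). Let $\mathbf Y=(Y_1,\dots,Y_n)$. Given $\mathbf Y$, the rank vectors $r^j=(r_1^j,\dots,r_n^j)$, $j=1,\dots,d$, are independent. Each satisfies (4) conditionally, with a constant $M\ge1$ that does not depend on $\mathbf Y$.

Let $h$ be a function on $\{1,\dots,n\}^d$, write $r_i=(r_i^1,\dots,r_i^d)$, and put

$$D_i^j=\mathbb E(h(r_i)\mid\mathbf Y,r^1,\dots,r^j)-\mathbb E(h(r_i)\mid\mathbf Y,r^1,\dots,r^{j-1}).$$

Given $\mathbf Y,r^1,\dots,r^{j-1}$, the variable $D_i^j$ is centred. By conditional independence it is a function of $r_i^j$ alone. Thus (4) gives $\mathbb E(\sum_iD_i^j)^2\le M\sum_i\mathbb E(D_i^j)^2$. Summing over $j$, using orthogonality of martingale differences, and applying (3) to the $n$ copies, we obtain

$$\mathrm{Var}\sum_ih(r_i)\le\Gamma\,\mathbb E\,\mathrm{Var}\Big(\sum_ih(r_i)\Bigm|\mathbf Y\Big)\le\Gamma M\sum_i\mathbb E\,\mathrm{Var}(h(r_i)\mid\mathbf Y)\le\Gamma Mn\,\mathrm{Var}\,h(r_1).$$

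Now take $h(r_1)=\mathbb E(g(V_1)\mid r_1)-\sum_ja_j(r_1^j)$. The sum $\sum_i\sum_ja_j(r_i^j)$ is constant, and the $V_i$ are independent given all ranks. Therefore

$$\begin{aligned}\mathrm{Var}\sum_ig(V_i)&=\mathrm{Var}\sum_ih(r_i)+n\,\mathbb E\,\mathrm{Var}(g(V_1)\mid r_1)\\&\le\Gamma Mn\,\mathrm{Var}\Big(g(V_1)-\sum_ja_j(r_1^j)\Big).\end{aligned}$$

Divide by $n^2$ and take the infimum over the $a_j$. □

**Example 5.** The factor $\kappa$ is needed already for $d=3$. Let $X\sim\mathrm N(0,\Sigma)$, $U^j=\Phi(X^j)$ and $g(U)=h(X)$, where $h$ is smooth and compactly supported. We have

$$V_i^j-U_i^j=\frac1n\sum_l\big(\mathbf 1_{\{U_l^j\le U_i^j\}}-U_i^j\big)+O(1/n).$$

Taylor's formula and the Hoeffding projection of the resulting bounded kernel give

$$n\,\mathrm{Var}\,\hat I_n(g)\to\mathrm{Var}\Big(h(X)-\sum_jb_j(X^j)\Big),\qquad b_j'(x)=\mathbb E(\partial_jh(X)\mid X^j=x).$$

Also, $\mathrm{Var}\,g(V_1)\to\mathrm{Var}\,h(X)$.

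Let all off-diagonal entries of $\Sigma$ equal $\rho=-1/2+\epsilon$, so that $\kappa\sim3/(4\epsilon)$ as $\epsilon\downarrow0$. For $h(x)=(x_1+x_2+x_3)(x_1-x_2)$ we find

$$\mathrm{Var}\,h(X)=6\epsilon(3-2\epsilon),\qquad \sum_jb_j(x_j)=(1+\rho/2)(x_1^2-x_2^2).$$

The variance of the last function tends to $27/16$. So the ratio of the two limit variances is asymptotic to $\kappa/8$. Smooth cutoffs of $h$ converge to $h$ in $L^2$ together with their gradients. By the Gaussian Poincaré inequality, their ratios converge to that of $h$.

## 4. Variance of rank statistics

We now prove Theorem 4. Put

$$\Psi=\sum_if_i(R_i),\qquad Q=\sum_i\mathbb Ef_i(R_i)^2.$$

Since the $f_i$ may be centred, the claim is equivalent to $\mathrm{Var}\,\Psi\le MQ$ for all choices of the $f_i$.

### 4.1. *Regular densities*

Multiplying the observations by $L$, we may assume $L=1$, and then $P\ge1$. Let $X_l$ have density $\varphi_l$ and distribution function $F_l$. Its hazard rate and reversed hazard rate are $\lambda_l=\varphi_l/(1-F_l)$ and $\lambda_l^-=\varphi_l/F_l$. From $\varphi_l(x\pm t)\ge e^{-t}\varphi_l(x)$ for $t\ge0$ we get

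$$\lambda_l\le1,\qquad\lambda_l^-\le1,\qquad\log\lambda_l\text{ and }\log\lambda_l^-\text{ are 2-Lipschitz}. \tag{5}$$

Let $T_1<\dots<T_n$ be the order statistics, with $T_0=-\infty$ and $T_{n+1}=\infty$. Let $I_k$ be the index with rank $k$, and let $S_k=\{l:R_l\ge k\}$. Define

$$\Lambda(x,S)=\sum_{l\in S}\lambda_l(x),\qquad\Lambda^-(x,S)=\sum_{l\notin S}\lambda_l^-(x),$$

and write $\Lambda_k$, $\Lambda_k^-$ for their values at $(T_k,S_k)$. For $|S|=n-k+1$ and $i\in S$, the density of $(T_k,S_k,I_k)$ at $(x,S,i)$ is

$$h_{S,i}(x)=\lambda_i(x)\prod_{l\in S}(1-F_l(x))\prod_{l\notin S}F_l(x). \tag{6}$$

Given $I_1,\dots,I_{k-1}$ and $T_1,\dots,T_k$, the index $I_k$ has distribution

$$\pi_k(i)=\mathbf 1_{\{i\in S_k\}}\,\lambda_i(T_k)/\Lambda_k.$$

Since $\Psi=\sum_kf_{I_k}(k)$, the difference between $\Psi$ and

$$A=\sum_k\sum_i\pi_k(i)f_i(k)$$

is a sum of martingale differences. Hence

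$$\mathbb E(\Psi-A)^2\le Q. \tag{7}$$

Unlike $\Psi$, the compensator $A$ changes little when one observation moves. To measure the change, set

$$\varepsilon_k=\frac1{1+\Lambda_k},\qquad s_k=\min\{1,\max(T_{k+1}-T_k,\,T_k-T_{k-1})\},\qquad w_k=s_k+\varepsilon_k,$$

$$N_k=\#\{m:|T_m-T_k|\le2\},\qquad B_k=\sum_{m:\,|T_m-T_k|\le2}w_m,\qquad q_k=\sum_i\pi_k(i)f_i(k)^2.$$

**Lemma 6.** $\displaystyle\mathrm{Var}\,A\le KP\sum_k\mathbb E\big[B_k(1+N_kw_k)\big(q_k+f_{I_k}(k)^2\big)\big].$

**Proof.** For bounded measurable $u:\mathbb R\to\mathbb R$, let

$$\mathcal E=\int_0^1\mathbb E\big(u(X_l)-u(X_l-\delta)\big)^2\,\mathrm d\delta,\qquad\bar u(x)=\int_0^1u(x-\delta)\,\mathrm d\delta.$$

Then $\mathbb E(u-\bar u)(X_l)^2\le\mathcal E$, and $\bar u'(x)=u(x)-u(x-1)$ almost everywhere. Insert $u(x-\delta)$ into this difference and average over $\delta$. A shift by at most one changes $\varphi_l$ by a factor of at most $e$, so $\mathbb E\bar u'(X_l)^2\le2(1+e)\mathcal E$. The Poincaré inequality now gives $\mathrm{Var}\,u(X_l)\le(2+15P)\mathcal E$. Regard $A$ as a function of $\mathbf X=(X_1,\dots,X_n)$, and let $\mathbf e_l$ be the $l$-th unit vector. By the Efron–Stein inequality,

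$$\mathrm{Var}\,A\le17P\sum_l\int_0^1\mathbb E\big(A(\mathbf X)-A(\mathbf X-\delta\mathbf e_l)\big)^2\,\mathrm d\delta.$$

For two configurations $\mathbf x,\mathbf x'$ without ties, mark the quantities belonging to $\mathbf x'$ by a prime, and put

$$G(\mathbf x,\mathbf x')=\sum_k\sum_i|f_i(k)|\,(\pi_k(i)-\pi_k'(i))_+.$$

Then $|A(\mathbf x)-A(\mathbf x')|\le G(\mathbf x,\mathbf x')+G(\mathbf x',\mathbf x)$. Shifting $X_l$ in the second term yields

$$\mathrm{Var}\,A\le KP\int_{-1}^1\sum_l\mathbb E\,G(\mathbf X,\mathbf X+\delta\mathbf e_l)^2\,\mathrm d\delta. \tag{8}$$

Fix $l$ and $|\delta|\le1$, and let $\mathbf X'=\mathbf X+\delta\mathbf e_l$. The pair $(T_k,S_k)$ can change only for $k\in J_l=\{k:|T_k-X_l|\le1\}$. The order statistics interlace, so $|T_k'-T_k|\le s_k$. Moreover, $S_k'\setminus S_k$ has at most one element, and $S_k\setminus S_k'\subseteq\{l,I_k\}$. By (5), $\Lambda_k'\le e^{2s_k}\Lambda_k+1$. For $i\in S_k\cap S_k'$ it follows that

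$$\frac{\pi_k'(i)}{\pi_k(i)}\ge e^{-4s_k}\frac{\Lambda_k}{1+\Lambda_k}\ge1-4w_k.$$

Also $\pi_k(i)\le\min(1,1/\Lambda_k)\le2w_k$ for every $i$. Consequently,

$$G(\mathbf X,\mathbf X')\le\sum_{k\in J_l}\Big(4w_k\sqrt{q_k}+2w_k|f_{I_k}(k)|+\pi_k(l)|f_l(k)|\Big).$$

For $k\in J_l$ we have $\sum_{m\in J_l}w_m\le B_k$. The Cauchy–Schwarz inequality therefore gives

$$G(\mathbf X,\mathbf X')^2\le K\sum_{k\in J_l}B_k\Big(w_kq_k+w_kf_{I_k}(k)^2+\pi_k(l)f_l(k)^2\Big).$$

Each $k$ belongs to at most $N_k$ of the sets $J_l$, and $\sum_l\pi_k(l)f_l(k)^2=q_k$. Sum over $l$ and insert the result in (8). □

The scores may be concentrated on very unlikely ranks. So the weights in Lemma 6 have to be controlled conditionally on $I_k$.

**Lemma 7.** *For each $k$,* $\ \mathbb E\big[B_k(1+N_kw_k)\big(q_k+f_{I_k}(k)^2\big)\big]\le K\,\mathbb Ef_{I_k}(k)^2.$

**Proof.** Condition on $\mathcal G=\sigma(T_k,S_k,I_k)$, and write $\|\cdot\|_4$ for the conditional $L^4$-norm. The $X_l$ with $l\ne I_k$ are then independent, each conditioned to lie on its side of $T_k$. An observation above $T_k$ lies within distance 2 of it with probability at most $e^2\lambda_l(T_k)$. For one below, the bound is $e^2\lambda_l^-(T_k)$. Hence

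$$\|N_k\|_4\le K(1+\Lambda_k+\Lambda_k^-).$$

For $0\le t\le1$, (5) gives

$$\mathbf P(T_{k+1}-T_k>t\mid\mathcal G)\le e^{-t(\Lambda_k-1)/e^2},\qquad\mathbf P(T_k-T_{k-1}>t\mid\mathcal G)\le e^{-t\Lambda_k^-/e^2}.$$

Thus $\|w_k\|_4\le K/(1+\min(\Lambda_k,\Lambda_k^-))$, and

$$\mathbb E\big((N_kw_k)^2\mid\mathcal G\big)\le K\theta_k^2,\qquad\theta_k:=\frac{1+\Lambda_k+\Lambda_k^-}{1+\min(\Lambda_k,\Lambda_k^-)}. \tag{9}$$

We split $B_k$ into three parts. The terms $s_m$ add up to at most 10. For $m\le k$ in the sum, $S_m\supseteq S_k$ and (5) give $\varepsilon_m\le e^4\varepsilon_k$, so these terms contribute at most $e^4N_kw_k$. The remainder is

$$B_k^+=\sum_{m:\,T_k<T_m\le T_k+2}\varepsilon_m.$$

The counting process $N(x)=\#\{l:X_l\le x\}$ has predictable intensity $\Lambda(x)=\sum_l\lambda_l(x)\mathbf 1_{\{X_l\ge x\}}$. With $\varepsilon=1/(1+\Lambda)$, the process

$$\exp\Big(\int\varepsilon\,\mathrm dN-\int(e^\varepsilon-1)\Lambda\,\mathrm dx\Big),$$

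started at the stopping time $T_k$, is a nonnegative supermartingale. Since $(e^\varepsilon-1)\Lambda\le e-1$, we obtain $\mathbb E(\exp B_k^+\mid\mathcal G)\le e^{2(e-1)}$. Together with (9), this shows

$$\mathbb E\big(B_k(1+N_kw_k)\mid\mathcal G\big)\le K\theta_k^2.$$

Now $\theta_k$ is a function of $(T_k,S_k)$, and $q_k=\mathbb E(f_{I_k}(k)^2\mid T_k,S_k)$. So the left-hand side of the Lemma is at most $K\,\mathbb E[\theta_k^2f_{I_k}(k)^2]$. It remains to show that $\mathbb E(\theta_k^2\mid S_k,I_k)\le K$.

Given $S_k=S$ and $I_k=i$, the density of $T_k$ is proportional to $h=h_{S,i}$. By (5) and (6),

$$\big|(\log h)'(x)+\Lambda(x,S)-\Lambda^-(x,S)\big|\le2\quad\text{for almost all }x.$$

Suppose that $\Lambda(x,S)\ge\max(t,3\Lambda^-(x,S))$. Both sums have 2-Lipschitz logarithms unless they are empty, and $e^{-1/4}-e^{1/4}/3>1/3$. So $(\log h)'\le2-t/3$ on $[x-1/8,x]$, and

$$h(x)\le e^{1/4-t/24}\,h(x-1/8).$$

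Integrating, we see that the set of such $x$ has conditional probability at most $e^{1/4-t/24}$. The same holds with $\Lambda$ and $\Lambda^-$ interchanged, using $x+1/8$. For $t\ge3$, the inequality $\theta_k>t+1$ forces one of these two cases. Hence $\theta_k$ has a uniformly exponential conditional tail. □

**Proof of Theorem 4(i).** Lemmas 6 and 7 give $\mathrm{Var}\,A\le KPQ$. Combine this with (7). □

### 4.2. *Normal densities*

We may assume that $X_i=y_i+Z_i$, with independent standard Normal $Z_i$ and $y_1\le\dots\le y_n$. Inequality (4) always holds with $M=n$, so we may also assume that $n$ exceeds a large absolute constant.

Write $p_{ik}=\mathbf P(R_i=k)$, and call the pair $(i,k)$ *rare* if $p_{ik}<n^{-700}$. The other pairs will be handled by modifying the tails of the Normal density. Rare pairs correspond to almost orthogonal events.

**Lemma 8.** *Let $(i,k)$ and $(l,m)$ be distinct rare pairs with $k\ge i$ and $m\ge l$. Then*

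$$\mathbf P(R_i=k,\,R_l=m)\le n^{-2}\sqrt{p_{ik}\,p_{lm}}.$$

**Proof.** We first show that

$$\mathbf P(R_i\ge k)\le n^2p_{ik}\qquad\text{whenever }k\ge i. \tag{10}$$

Take a configuration $\mathbf x$ with $R_i>k$. Let $u$ be the index with rank $k$, and let $j$ be the largest index with rank at most $k$. Then $j>i$ and $j\ge u$. Move $i$ to position $x_u$, move $j$ to $x_i$ and, if $u\ne j$, move $u$ to $x_j$. Afterwards $R_i=k$, and $\sum_vy_vx_v$ has increased by

$$(y_j-y_i)(x_i-x_u)+(y_j-y_u)(x_u-x_j)\ge0.$$

So the joint density has not decreased. For each of the at most $(n-1)^2$ values of $(j,u)$, the map is a fixed permutation of coordinates. This proves (10).

Write $p=p_{ik}$ and $p'=p_{lm}$, and assume $p'\le p$. The claim is immediate if $i=l$ or $p'\le n^{-4}p$. So let $i\ne l$ and $p\le n^2\sqrt{pp'}$.

Put $t=\sqrt{12\log n}$. The event $\{R_i\ge k\}$ is decreasing in $Z_l$. Hence, by (10),

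$$\mathbf P(R_i\ge k,\,Z_l>t)\le n^2p\,\Phi(-t)\le\tfrac12n^{-4}p. \tag{11}$$

Since $(l,m)$ is rare, (10) implies $m\ge2$. We have $\{R_l\ge m\}=\{Z_l>W\}$, where $W+y_l$ is the $(m-1)$-th smallest of the other observations. The variable $W$ is a 1-Lipschitz function of $(Z_v)_{v\ne l}$. Define $b$ by $\mathbf P(W<t)=\Phi(-b)$. Then

$$\Phi(-b)\Phi(-t)\le\mathbf P(R_l\ge m)\le n^{-698}.$$

For large $n$ we have $\Phi(-t)\ge n^{-12}$ and $\Phi(-10t)\ge n^{-612}$, so $b\ge10t$.

By the Gaussian isoperimetric inequality [Borell (1975)], the $t$-neighbourhood of a set of measure $\Phi(-b)$ has measure at least $\Phi(t-b)$. Therefore

$$n^2p'\ge\mathbf P(W<2t)\,\Phi(-2t)\ge\Phi(t-b)\,\Phi(-2t)\ge e^{t(b-t)}\,\Phi(-b)\,e^{-3t^2}\ge n^{72}\,\Phi(-b).$$

It follows that $\mathbf P(R_l\ge m,\,Z_l\le t)\le\Phi(-b)\le n^{-70}p'$. Add this to (11). □

**Proof of Theorem 4(ii).** Normalise so that $Q=1$. Split $\Psi=\Psi_0+\Psi_++\Psi_-$ according to whether $(i,R_i)$ is not rare, rare with $R_i\ge i$, or rare with $R_i<i$. There are at most $n^2$ pairs, so Lemma 8 gives

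$$\mathbb E\Psi_+^2\le1+n^{-2}\Big(\sum_{i,k}|f_i(k)|\sqrt{p_{ik}}\Big)^2\le2.$$

By reflection, $\mathbb E\Psi_-^2\le2$.

The scores in $\Psi_0$ are bounded by $n^{350}$. Let $L^2=1406\log n$, and replace the law of each $Z_i$ by the density proportional to $e^{-\psi}$, where

$$\psi(z)=z^2/2\ \text{ for }|z|\le L,\qquad\psi(z)=L|z|-L^2/2\ \text{ for }|z|>L.$$

This density is log-concave with variance at most $K$, hence $(L,K)$-regular. Its total variation distance from $\varphi$ is at most $e^{-L^2/2}$. So the law of $\mathbf X$ changes by at most $n^{-702}$ in total variation. Both $\mathrm{Var}\,\Psi_0$ and the sum of the second moments of its terms then change by at most $K$. Part (i), applied under the new law, gives $\mathrm{Var}\,\Psi_0\le K\log n$. □

## 5. Bias and consistency in high dimension

In this section and in Appendix A, the offsets are uniform on $[0,1]$, and $K_\kappa$ denotes a constant depending only on $\kappa$.

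**Theorem 9.** *Let $C$ be a Gaussian copula with condition number at most $\kappa$. For all $n\ge2$ and $d\ge1$, the total variation distance between the law of $V_1$ and $C$ is at most*

$$K_\kappa\sqrt{\frac d{n\log n}}.$$

Let $e(n,d,\kappa)$ be the supremum of $\mathbb E(\hat I_n(g)-\mathbb Eg(U))^2$ over these copulas and over all Borel-measurable $g$ with $|g|\le1$.

**Theorem 10 (Range of consistency).** *With uniform offsets,*

$$e(n,d,\kappa)\le K_\kappa\Big(\frac{\log n}n+\frac d{n\log n}\Big).$$

*For fixed $\kappa>1$, we have $e(n,d_n,\kappa)\to0$ if and only if $d_n=o(n\log n)$.*

We use the total variation distance $\mathrm{TV}$, the relative entropy $\mathrm{KL}$ and the Hellinger distance $H$, normalised by $H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. Recall that $\mathrm{TV}^2\le H^2\le\min(2\,\mathrm{TV},\chi^2)$, that $H^2$ is subadditive over products, and that $H^2$ and $\mathrm{KL}$ are jointly convex. If $\mathrm d\mu/\mathrm d\nu\le b$, then $\mathrm{KL}(\mu\|\nu)\le K(1+\log b)H^2(\mu,\nu)$ [Birgé and Massart (1998)].

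Put $\sigma^2=1/(2\kappa)$ and $s^2=1-\sigma^2$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, so we may write

$$U_i^j=\Phi(X_i^j),\qquad X_i=Y_i+\sigma Z_i,\qquad Y_i\sim\mathrm N(0,\Sigma-\sigma^2I),\quad Z_i\sim\mathrm N(0,I),$$

with all $Y_i$ and $Z_i$ independent.

Two lemmas on a single coordinate prepare the proofs. In them we drop the superscript $j$, so that $Y_1,\dots,Y_n$ are i.i.d. $\mathrm N(0,s^2)$ and $R_1,\dots,R_n$ are the ranks.

**Lemma 11.** *The laws of $(Y_1,V_1)$ and $(Y_1,U_1)$ satisfy $H^2\le K_\kappa/(n\log n)$.*

**Proof.** Both $V_1$ and $U_1$ are uniform, so we condition on their value $v$. By symmetry, let $v$ lie in the $k$-th stratum with $k\le(n+1)/2$.

Given $U_1=v$, the law of $Y_1$ is $\mathrm N(s^2\Phi^{-1}(v),s^2\sigma^2)$. Given $V_1=v$, it is the same law shifted by the random amount $s^2\Delta$. Here $\Delta=X_{(k)}-\Phi^{-1}(v)$, and $X_{(k)}$ is the $k$-th order statistic of $n$ standard Normals.

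Replacing $\Delta$ by $\Delta_0=\Delta\mathbf 1_{\{|\Delta|\le1\}}$ changes this mixture by at most $\mathbb E\Delta^4$ in total variation. The $\chi^2$-divergence of the new mixture from the unshifted law is $\mathbb E\exp(s^2\sigma^{-2}\Delta_0\Delta_0')-1$, where $\Delta_0'$ is an independent copy of $\Delta_0$. Expand the exponential and use $|\mathbb E\Delta-\mathbb E\Delta_0|\le\mathbb E\Delta^2$. This shows that the two conditional laws satisfy

$$H^2\le K_\kappa\big((\mathbb E\Delta)^2+\mathbb E\Delta^4\big). \tag{12}$$

Let $\zeta(t)=\Phi^{-1}(e^t/(1+e^t))$. The usual bounds on Mills' ratio give $|\zeta'(t)|+|\zeta''(t)|\le K(1+|t|)^{-1/2}$. Put $t_k=\log(k/(n+1-k))$ and $a_k=(1+|t_k|)^{-1/2}$. For all real $z$,

$$|\zeta(t_k+z)-\zeta(t_k)|\le Ka_k|z|(1+|z|),\qquad|\zeta(t_k+z)-\zeta(t_k)-\zeta'(t_k)z|\le Ka_kz^2(1+|z|).$$

The variable $X_{(k)}$ has the law of $\zeta(t_k+D)$, where

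$$D=\log\frac{\gamma_k}k-\log\frac{\gamma'_{n+1-k}}{n+1-k}$$

for independent standard Gamma variables with the indicated shapes. We have $|\mathbb ED|\le K/k$ and $\mathbb ED^8\le K/k^4$. Likewise $\Phi^{-1}(v)=\zeta(t_k+z_v)$, where $z_v$ has $L^8$-norm at most $K/k$ for $v$ uniform on the stratum.

The average of (12) over the stratum is therefore at most $K_\kappa a_k^2/k^2$. Each stratum has mass $1/n$. Splitting the sum at $k=\sqrt n$ shows that $\sum_ka_k^2/k^2\le K/\log n$. □

The second lemma says that the rank $R_1$ carries little information about $Y_2,\dots,Y_n$. For $y\in\mathbb R^n$, let $p_y$ be the law of $R_1$ given $(Y_1,\dots,Y_n)=y$. Set

$$\ell=\log n,\qquad\nu(x)=n\Phi(-|x|),\qquad\omega(y_1)=\mathbb E\Big(\frac1{1+\nu(X_1)}\Bigm|Y_1=y_1\Big).$$

**Lemma 12.** *For $n\ge K_\kappa$ there is a Borel set $\mathcal Y\subseteq\mathbb R^n$, containing $(Y_1,\dots,Y_n)$ with probability at least $1-n^{-3}$, such that*

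$$H^2(p_y,p_{y'})\le K_\kappa\,\ell^{14}\,\omega(y_1)\qquad\text{for all }y,y'\in\mathcal Y\text{ with }y_1=y_1'.$$

The proof is in Appendix A.

We also need two moments of $\omega$. Since $X_1$ and $Y_1$ have correlation $s$, hypercontractivity [Nelson (1973)] gives $\|\mathbb E(u(X_1)\mid Y_1)\|_2\le\|u(X_1)\|_{1+s^2}$ for every $u$. Hence

$$\mathbb E\,\omega(Y_1)\le K\ell/n,\qquad\mathbb E\,\omega(Y_1)^2\le Kn^{-2/(1+s^2)}. \tag{13}$$

**Proof of Theorem 9.** We may assume that $n\ge K_\kappa$ and $d\le n\log n$.

First we modify the kernel $p_y$. For $y\notin\mathcal Y$, replace $p_y$ by its conditional average over the points of $\mathcal Y$ with the same first entry. If these points have conditional probability zero, use the uniform law for every $y$ with that first entry. Then mix each kernel with the uniform law on $\{1,\dots,n\}$, giving the latter weight $n^{-3}$.

The resulting kernel $\tilde p_y$ is within $2n^{-3}$ of $p_y$ in expected total variation, and all its entries are at least $n^{-4}$. By Lemma 12 and convexity,

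$$\mathrm{KL}(\tilde p_y\,\|\,\tilde p_{y'})\le\beta(y_1):=K_\kappa\,\ell^{15}\,\omega(y_1)\qquad\text{whenever }y_1=y_1'. \tag{14}$$

Return to $d$ coordinates. Given all latent vectors, draw $\tilde r^1,\dots,\tilde r^d$ independently from the modified kernels. Condition on the vector $Y_1$, and write

$$\beta_j=\beta(Y_1^j),\qquad E^j=(Y_2^j,\dots,Y_n^j),\qquad E=(E^1,\dots,E^d).$$

The covariance matrix of $E$ is at most $2\kappa$ times its block diagonal. Under this condition, [Chen *et al.* (2015), Theorem 1] gives $\mathbb E\prod_ju_j(E^j)\le\prod_j\|u_j(E^j)\|_{2\kappa}$ for nonnegative $u_j$. Let $\mu$ be any law for $E$ with finite relative entropy, and take for $u_j$ the $2\kappa$-th root of the relative density of its $j$-th marginal. The variational formula for entropy then shows that the relative entropies of the marginals add up to at most $2\kappa$ times that of $\mu$.

Apply this to the conditional law of $E$ given $\tilde r$. Writing $\mathcal I$ for mutual information, we get

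$$\sum_j\mathcal I(E^j;\tilde r)\le2\kappa\,\mathcal I(E;\tilde r)\le2\kappa\sum_j\mathcal I(E^j;\tilde r^j)\le2\kappa\sum_j\beta_j. \tag{15}$$

The second inequality uses conditional independence, and the third uses (14).

Let $\mathcal D$ be the relative entropy of the law of $\tilde r$ with respect to the product of its marginals, still given $Y_1$. By the chain rule, $\mathcal D$ is the sum over $j$ of the expected relative entropy of the law of $\tilde r^j$ given $\tilde r^1,\dots,\tilde r^{j-1}$ with respect to the law of $\tilde r^j$. These two laws are mixtures of the same kernel, over the conditional and the unconditional law of $E^j$.

Couple the two mixing laws maximally. By (14) and convexity, the $j$-th term is at most $\beta_j$ times their expected total variation distance. By Pinsker's inequality, this expected distance is at most $(\mathcal I(E^j;\tilde r)/2)^{1/2}$. So (15) yields

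$$\mathcal D\le\Big(\sum_j\beta_j^2\Big)^{1/2}\Big(\kappa\sum_j\beta_j\Big)^{1/2}.$$

Now average over $Y_1$. Since $s^2<1$, (13) gives

$$\mathbb E\mathcal D\le K_\kappa\,d\,\ell^{23}\,n^{-1/2-1/(1+s^2)}\le K_\kappa\frac d{n\log n}.$$

Let $V^*$ have conditionally independent coordinates given $Y_1$, each with the conditional law of the corresponding $V_1^j$. Undoing the modification and adding the offsets, we find that $(Y_1,V_1)$ and $(Y_1,V^*)$ are within $4dn^{-3}+(\mathbb E\mathcal D/2)^{1/2}$ in total variation.

The coordinates of $U_1$ are also conditionally independent given $Y_1$. By Lemma 11 and subadditivity, $(Y_1,V^*)$ and $(Y_1,U_1)$ satisfy $H^2\le K_\kappa d/(n\log n)$. The triangle inequality completes the proof. □

**Proof of Theorem 10.** The upper bound, and with it sufficiency, follows from Theorems 3(ii) and 9.

For necessity, pass to a subsequence along which $d_n/(n\log n)$ is bounded away from zero. Let $\Sigma$ consist of $m=\lfloor d_n/2\rfloor$ diagonal blocks of size two with correlation $\rho=(\kappa-1)/(\kappa+1)$, and possibly one further independent coordinate. Its condition number is $\kappa$. With $z=\Phi^{-1}(1/(2n))$, define

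$$h(u,v)=\mathbf 1_{\{u<1/n\}}\,\mathrm{sgn}\big(u-\tfrac1{2n}\big)\,\mathrm{sgn}\big(\Phi^{-1}(v)-\rho z\big).$$

The offset $\eta_1^1$ is uniform and independent of everything else, so $\mathbb Eh(V_1^1,V_1^2)=0$.

Under $C$, given $\Phi^{-1}(U^1)=x$, the last sign has expectation $2\Phi\big(\rho(x-z)/\sqrt{1-\rho^2}\big)-1$. This has the sign of $x-z$. For $3/(4n)\le\Phi(x)\le1/n$ we have $x-z\ge1/(K\sqrt{\log n})$. Hence, for some $c>0$ depending on $\kappa$,

$$\frac c{n\sqrt{\log n}}\le\mathbb Eh(U^1,U^2)\le\frac1n.$$

Under both laws, $\mathbb Eh^2=1/n$ and the blocks are independent. Let $S$ be the sum of $h$ over the blocks, divided by $\sqrt{m/n}$. Since $m/n\to\infty$, Lindeberg's theorem shows that $S$ minus its mean is asymptotically standard Normal under both laws. The mean is zero at $V_1$ and at least $c\sqrt{m/(n\log n)}$ at $U$. So the bias for $g=\mathbf 1_{\{S>0\}}$ stays bounded away from zero. □

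## 6. Applications in finance

### 6.1. *Example: A credit portfolio with logistic noise*

Let the default time of credit $j$ be an increasing function of $X^j=Y^j+Z^j$. Here $Y$ is a Gaussian vector whose covariance matrix has largest eigenvalue $b$, and the $Z^j$ are independent standard logistic variables, independent of $Y$. The conditional densities are $(1,K)$-regular.

For bounded $h$, the partial derivatives of $y\mapsto\mathbb Eh(y+Z)$ are covariances of $h(y+Z)$ with independent, centred scores of variance at most one. Bessel's inequality and the Gaussian Poincaré inequality give

$$\mathrm{Var}\,\mathbb E(h(X)\mid Y)\le b\,\mathbb E\,\mathrm{Var}(h(X)\mid Y).$$

By approximation, (3) holds with $\Gamma=1+b$. Theorem 3(i) then yields

$$\mathrm{Var}\,\hat I_n(g)\le K(1+b)\,\tau_n^2(g)/n$$

for every tranche or $k$-th-to-default payoff. The number of credits enters the factor in front only through $b$. If $g$ is the indicator of an event that an LHSD point hits with probability $p$, the bound is at most $K(1+b)p/n$, however small $p$ is.

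### 6.2. *Example: Gaussian models*

The first-to-default basket of [Packham and Schmidt (2010)] has five credits with common correlation $0.3$, so $\kappa=22/7$. Theorems 3(ii) and 10 apply to both legs of the contract at every sample size, the latter with uniform offsets.

For correlations $\Sigma_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$, we have $\kappa\le(1+\rho)^2/(1-\rho)^2$ in every dimension. LHSD with uniform offsets is then consistent uniformly over $|g|\le1$ even when $d$ is a fixed multiple of $n$.

The correlation matrix of a finely monitored Brownian path, as in the Asian basket example of [Packham and Schmidt (2010)], is badly conditioned. Our bounds are valid there, but they do not account for the large gains observed. By Example 5, a bound of smaller order in $\kappa$ has to use further structure of the model or of the payoff.

## Appendix A. The law of a rank given the latent variables

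We prove Lemma 12. All constants may depend on $\kappa$, and $n$ is large. Let $\varphi_l$, $F_l$ and $\lambda_l$ be the density, distribution function and hazard rate of $\mathrm N(Y_l,\sigma^2)$. Put

$$\Lambda(x)=\sum_{l\ge2}\lambda_l(x)\mathbf 1_{\{X_l\ge x\}},$$

and let $T_1<\dots<T_{n-1}$ be the order statistics of $X_2,\dots,X_n$. Write $\mathbf P_y$ and $\mathbb E_y$ for conditioning on $(Y_1,\dots,Y_n)=y$.

For $k\le n-1$ and every Borel set $B\subseteq\mathbb R^2$,

$$\mathbf P_y\big(R_1=k,\ (X_1,\Lambda(X_1))\in B\big)=\mathbb E_y\Big(\frac{\varphi_1(T_k)}{\Lambda(T_k)}\,\mathbf 1_B(T_k,\Lambda(T_k))\Big). \tag{A.1}$$

Indeed, apply (6) to $X_2,\dots,X_n$. Both sides equal the sum, over $S\subseteq\{2,\dots,n\}$ with $|S|=n-k$, of

$$\int\varphi_1(x)\,\mathbf 1_B\Big(x,\sum_{l\in S}\lambda_l(x)\Big)\prod_{l\in S}(1-F_l(x))\prod_{l\ge2,\ l\notin S}F_l(x)\,\mathrm dx.$$

Let $\mathcal A$ be the event that, for all $l=1,\dots,n$, we have $|Y_l|\le\ell$, $|Z_l|\le\ell$ and

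$$|R_l-n\Phi(X_l)|\le\ell^2\sqrt{1+\nu(X_l)},\qquad|\Lambda(X_l)-n\varphi(X_l)|\le\ell^4\sqrt{1+\nu(X_l)}.$$

To estimate its probability, condition on $X_l=x$ with $|x|\le2\ell$. Then $R_l-1$ is binomial with variance at most $\nu(x)$.

The terms of $\Lambda(x)$ with index $m\ne l$ are i.i.d. with mean $\varphi(x)$. After multiplication by $\mathbf 1_{\{|Y_m|\le\ell\}}$ they are bounded by $K_\kappa\ell$, and their mean changes by at most $K_\kappa e^{-\ell^2/2}$. Their variances then add up to at most $K_\kappa\ell\,n\varphi(x)\le K_\kappa\ell^2\nu(x)$. The term with index $l$, if present, is at most $K_\kappa\ell$ when $|Y_l|\le\ell$.

Bernstein's inequality and a union bound now give $\mathbf P(\mathcal A^c)\le K_\kappa ne^{-\ell^2/K_\kappa}\le n^{-6}$. By Markov's inequality, the set

$$\mathcal Y=\{y:\mathbf P_y(\mathcal A^c)\le n^{-3}\}$$

has probability at least $1-n^{-3}$. Each $y\in\mathcal Y$ satisfies $|y_1|\le\ell$.

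Write $k^*=\min(k,n+1-k)$, and suppose that $k^*\ge\ell^{10}$. Let $\mathcal B_k$ consist of the pairs $(x,\Lambda)$ with

$$|k-n\Phi(x)|\le2\ell^2\sqrt{1+\nu(x)},\qquad|\Lambda-n\varphi(x)|\le\ell^4\sqrt{1+\nu(x)}.$$

For such a pair, $k^*/2\le\nu(x)\le2k^*$. Put $x_k=\Phi^{-1}(k/n)$. Between $x$ and $x_k$ we have $n\varphi\ge k^*/K$, so $|x-x_k|\le K\ell^2/\sqrt{k^*}$. On the same interval, $\log\varphi$ and $\log\varphi_1$ have slopes of size at most $K_\kappa\ell$. Consequently, on $\mathcal B_k$,

$$\frac{\varphi_1(x)}\Lambda=m_k\big(1+O(\delta_k)\big),\qquad m_k=\frac{\varphi_1(x_k)}{n\varphi(x_k)},\qquad\delta_k=\frac{\ell^4}{\sqrt{k^*}}\le\frac1\ell.$$

The number $m_k$ depends on $y$ only through $y_1$.

On $\mathcal A$ we have $(T_k,\Lambda(T_k))\in\mathcal B_k$, because $T_k$ is an observation of rank $k$ or $k+1$. On $\mathcal A\cap\{R_1=k\}$ we have $(X_1,\Lambda(X_1))\in\mathcal B_k$. So, for $y\in\mathcal Y$, (A.1) gives

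$$p_y(k)=m_k\big(1+O(\delta_k)\big)+\xi_y(k),\qquad\xi_y(k)\ge0,\qquad\sum_k\xi_y(k)\le n^{-3}.$$

Let $y,y'\in\mathcal Y$ with $y_1=y_1'$. For $k^*\ge\ell^{10}$ it follows that

$$\big(\sqrt{p_y(k)}-\sqrt{p_{y'}(k)}\big)^2\le K_\kappa\big(\delta_k^2\,p_y(k)+\xi_y(k)+\xi_{y'}(k)\big).$$

For $k^*<\ell^{10}$ we bound the left-hand side by $p_y(k)+p_{y'}(k)$. Altogether,

$$H^2(p_y,p_{y'})\le K_\kappa\,\ell^{10}\Big(\mathbb E_y\frac1{R_1^*}+\mathbb E_{y'}\frac1{R_1^*}\Big)+K_\kappa n^{-3}.$$

On $\mathcal A$ we have $1+\nu(X_1)\le K\ell^4R_1^*$. So each of the two expectations is at most $K\ell^4\omega(y_1)+n^{-3}$. Since $\omega\ge1/n$, the Lemma follows. □
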